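\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Strategyproof Facility Location on Discrete Trees:\\
A Short Proof of the Filimonov--Meir Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic facility location mechanisms on unweighted discrete trees, where agents rank vertices by distance. Filimonov and Meir proved that an onto mechanism is strategyproof~(SP) exactly when it is tree monotone and almost trajectory contained. We give a short, self-contained proof of their theorem. It rests on one fact about onto SP mechanisms: a vertex that lies between two outcomes available to an agent is at most one step from an outcome available to her. The proof covers finite and infinite trees, with no bound on the degrees.
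\end{abstract}

\section{Introduction}
A facility location mechanism asks each agent where she is and uses the answers to place a single facility. Every agent wants the facility nearby, and may lie in order to pull it closer. The mechanism is strategyproof~(SP) if lying never helps, and onto if every location is chosen for some reports.

On the real line, Moulin~\cite{moulin} described the SP mechanisms for single-peaked preferences as generalized medians. Border and Jordan~\cite{border} treated ``quadratic'' preferences, which depend only on distance and are the ones we consider. Schummer and Vohra~\cite{schummer} carried the description of onto SP mechanisms over to continuous trees.

When locations are restricted to vertices, further mechanisms become SP. Dokow et al.~\cite{dokow} characterized the onto ones on discrete lines, and Filimonov and Meir~\cite{fm} did so on discrete trees. The latter characterization compares the path of a moving agent with the resulting path of the facility. The two must run in the same direction where they overlap (\emph{tree monotonicity}), and the path of the facility must be contained in that of the agent, up to a slack of one step at each end (\emph{almost trajectory containment}).

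The hard part is the necessity of the second condition, which consists of two properties called ADR and 1-TSI. In~\cite{fm} these are proved one after the other, following a lemma on approximate Pareto efficiency. Each requires a reduction to a special kind of move, and then a case analysis of four profiles built from a minimal counterexample.

We look instead at the set of all outcomes that an agent can obtain when the other reports are fixed. We show that for an onto SP mechanism this set is \emph{almost convex}: a path between two of its members never gets more than one step away from it. ADR and 1-TSI both follow by applying this at the vertex where the paths from the agent to the old and the new outcome separate. Almost convexity, in turn, is easy to prove once all the agents in one branch of the tree are moved together.

\subsection{Structure and Contribution}
Section~\ref{sec:related} discusses the earlier ideas that we use, and Section~\ref{sec:prelims} sets up the model. Section~\ref{sec:main} proves both directions of the characterization from the definitions, without relying on any cited result.

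The theorem belongs to Filimonov and Meir. Our contribution is the proof, and specifically Lemma~\ref{lem:convex}. It replaces the Pareto lemma, the two reductions and the two minimal-counterexample arguments (Lemmas~5.3--5.7 in~\cite{fm}). The degree bound assumed in~\cite{fm} is not used.

\section{Related Work}\label{sec:related}
The work of Filimonov and Meir also appeared in conference and journal form~\cite{fmpub}. Our numbering and comparisons refer to the arXiv version~\cite{fm}; we have not examined the proofs in the later versions. We know of no proof of the theorem by other authors.

The set of outcomes available to an agent or a coalition is known as an \emph{option set}. The technique is due to Barber\`a and Peleg~\cite{barberapeleg} and, independently, to Laffond; see Bordes et al.~\cite{bordes} for its history and its use with Euclidean preferences. Part~(a) of our Lemma~\ref{lem:gather}, and the deduction of unanimity from it, are standard in this literature. Showing that option sets have no gaps is also a familiar step for single-peaked preferences on a line; see Barber\`a and Jackson~\cite{barberajackson}. In our setting gaps do occur, and the task is to bound them. Related jumps of non-onto mechanisms on the continuous line were characterized by Mass\'o and Moreno de Barreda~\cite{masso}.

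Part~(b) of Lemma~\ref{lem:gather} is a weak form of the uncompromisingness of Border and Jordan~\cite{border}. Filimonov and Meir argue in the same way in their Pareto lemma, where they bring all agents to one vertex and contradict unanimity. Inequality~\eqref{eq:db} below is their Lemma~5.2 written in coordinates, and our proof of sufficiency is essentially theirs.

\section{Preliminaries}\label{sec:prelims}
Let $T=(V,E)$ be an unweighted, undirected tree, finite or infinite. We write $[u,w]$ for the set of vertices on the path from $u$ to $w$, endpoints included, and $d(u,w)$ for the number of edges on this path. For a nonempty $A\subseteq V$, let $d(v,A)=\min_{w\in A}d(v,w)$. The \emph{median} of three vertices $u,v,w$ is the unique vertex common to $[u,v]$, $[u,w]$ and $[v,w]$.

A \emph{branch at $v$} is the vertex set of a connected component of $T-v$. Each branch at $v$ contains exactly one neighbor of $v$, and
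\begin{equation}\label{eq:between}
v\in[u,w]\iff d(u,w)=d(u,v)+d(v,w)\iff\text{no branch at $v$ contains both $u$ and $w$.}
\end{equation}

The set of agents is $N=\{1,\dots,n\}$. A \emph{profile} $a\in V^n$ lists their locations, and a \emph{mechanism} is a function $f:V^n\to V$. For $S\subseteq N$, we write $a_{-S}$ for the locations of the agents outside $S$, and $(v_S,a_{-S})$ for the profile obtained from $a$ by placing every member of $S$ at $v$. If $S=\{i\}$, we write $(v,a_{-i})$.

\begin{definition}[Strategyproof]
A mechanism $f$ is \textbf{strategyproof} (SP) if $d(a_i,f(a))\le d(a_i,f(v,a_{-i}))$ for all $a\in V^n$, $i\in N$ and $v\in V$.
\end{definition}

\begin{definition}[Onto, Unanimous]
A mechanism $f$ is \textbf{onto} if $f(V^n)=V$. It is \textbf{unanimous} if $f(v,\dots,v)=v$ for all $v\in V$.
\end{definition}

\begin{definition}[Option Set]
The \textbf{option set} of $S\subseteq N$ at the profile $a$ is
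\[
O_S(a)=\{f(c): c\in V^n,\ c_{-S}=a_{-S}\}.
\]
We abbreviate $O_{\{i\}}(a)$ to $O_i(a)$.
\end{definition}

\section{SP Mechanisms on Discrete Trees}\label{sec:main}

\subsection{Basic Mechanism Properties}\label{sec:basic}
We first recall the properties introduced in~\cite{fm}. All of them concern a \emph{move}, in which one agent $i$ changes her report in a profile $a$ from $u=a_i$ to some $u'\in V$. The facility then goes from $x=f(a)$ to $x'=f(u',a_{-i})$.

Deleting the edges of the path $[u,u']$ splits $T$ into components. The one that contains $v$ is denoted by $tree(u\to u',v)$.

\begin{definition}[Tree Monotone~\cite{fm}]
A mechanism is \textbf{tree monotone} (TMON) if, for every move and every segment $[v,w]\subseteq[u,u']\cap[x,x']$,
\[
d(u,v)<d(u,w)\iff d(x,v)<d(x,w).
\]
\end{definition}

\begin{definition}[1-Tree Step Independent~\cite{fm}]
A mechanism is \textbf{1-tree step independent} (1-TSI) if every move with $d(x,[u,u'])>1$ satisfies $tree(u\to u',x)=tree(u\to u',x')$.
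\end{definition}

\begin{definition}[Almost Depth Restricted~\cite{fm}]
A mechanism is \textbf{almost depth restricted} (ADR) if every move with $x\ne x'$ and $tree(u\to u',x)=tree(u\to u',x')$ satisfies $d(z,x)=d(z,x')=1$, where $z$ is the median of $u,x,x'$.
\end{definition}

\begin{definition}[Almost Trajectory Contained~\cite{fm}]
A mechanism with both of the last two properties is called \textbf{almost trajectory contained} (ATC).
\end{definition}

\begin{theorem}[Filimonov and Meir~\cite{fm}]\label{thm:main}
Let $T$ be an unweighted tree, finite or infinite, and let $f:V^n\to V$ be onto. Then $f$ is SP if and only if it is TMON and ATC.
\end{theorem}

We begin with the effect of gathering several agents at one vertex. From this we derive almost convexity, and in Section~\ref{sec:char} we read off the theorem.

\paragraph{Gathering}

\begin{lemma}\label{lem:gather}
Let $f$ be SP, let $a\in V^n$, $S\subseteq N$ and $v\in V$, and put $b=(v_S,a_{-S})$.
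\begin{enumerate}
\item[(a)] $f(b)$ is a vertex of $O_S(a)$ nearest to $v$.
\item[(b)] Let $B$ be a branch at $v$. If $f(a)\notin B$ and $a_j\in B\cup\{v\}$ for all $j\in S$, then $d(v,f(b))=d(v,f(a))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that, in some profile, one agent goes from $u$ to $v$ and the outcome goes from $x$ to $x'$. SP for an agent at $v$ gives $d(v,x')\le d(v,x)$. Every profile $c$ with $c_{-S}=a_{-S}$ can be turned into $b$ by such steps, so $d(v,f(b))\le d(v,f(c))$. This proves~(a).

Suppose in addition that $u\in B$ and $x\notin B$. By SP for an agent at $u$, and by~\eqref{eq:between},
\[
d(u,x)\le d(u,x')\le d(u,v)+d(v,x')\le d(u,v)+d(v,x)=d(u,x).
\]
Equality holds throughout. Hence $d(v,x')=d(v,x)$, and $x'\notin B$ by~\eqref{eq:between}. Starting from $a$, we can therefore apply this step in turn to each member of $S$ who is not yet at $v$. This proves~(b).
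\end{proof}

If $f$ is also onto, then $O_N(a)=V$, so part~(a) with $S=N$ shows that $f$ is unanimous.

\paragraph{Almost convexity}
The next lemma is the heart of the proof.

\begin{lemma}\label{lem:convex}
Let $f$ be onto and SP, and let $a\in V^n$ and $i\in N$. If $x,x'\in O_i(a)$ and $z\in[x,x']$, then $d(z,O_i(a))\le1$.
\end{lemma}

\begin{proof}
The set $O_i(a)$ does not depend on $a_i$, so we may take $a_i=z$. Suppose that $d(z,O_i(a))\ge2$. Then $d(z,f(a))\ge2$, and $x,x'$ lie in two different branches at $z$. One of these branches does not contain $f(a)$. Call it $B$, and say that $x\in B$. Put
\[
S=\{j\in N: a_j\in B\cup\{z\}\},\qquad R=O_S(a).
\]
Since $i\in S$, we have $x\in R$. The two parts of Lemma~\ref{lem:gather} give
\[
d(z,R)=d(z,f(z_S,a_{-S}))=d(z,f(a))\ge2.
\]
Walk from $z$ towards $x$ and stop at the first vertex $y$ of $R$. This walk has at least two edges. Let $q,p,y$ be its last three vertices, so that $q,p\notin R$ and $p\in B$. Let $C$ be the branch at $p$ that contains $q$ and $z$ (see Fig.~\ref{fig:convex}).

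Consider the profile $b=(p_S,a_{-S})$. Since $d(p,R)=1$, Lemma~\ref{lem:gather}(a) shows that $f(b)$ is a neighbor of $p$ that belongs to $R$. It is therefore not $q$, so $f(b)\notin C$. The agents outside $S$ are located in $V\setminus B$. This set is connected, contains $z$ and avoids $p$, so it is contained in $C$. Thus $b_j\in C\cup\{p\}$ for all $j\in N$. Applying Lemma~\ref{lem:gather}(b) to the profile $b$, the set $N$ and the branch $C$ at $p$, we get
\[
d(p,f(p,\dots,p))=d(p,f(b))=1,
\]
which contradicts unanimity.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.1,
  vx/.style={circle,draw,inner sep=0pt,minimum size=6pt}]
\node[vx,label=above:{$f(a)$}] (fa) at (-2,0) {};
\node[vx] (m) at (-1,0) {};
\node[vx,label=above:{$z$}] (z) at (0,0) {};
\node[vx,label=above:{$q$}] (q) at (1,0) {};
\node[vx,label=above:{$p$}] (p) at (2,0) {};
\node[vx,label=above:{$y$}] (y) at (3,0) {};
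\node[vx,label=above:{$x$}] (x) at (4,0) {};
\node[vx,label=right:{$f(b)$}] (fb) at (2.7,-0.7) {};
\draw (fa)--(m)--(z)--(q)--(p)--(y)--(x);
\draw (p)--(fb);
\draw[|-|] (0.7,0.7)--node[above]{$B$}(4.3,0.7);
\draw[|-|] (-2.3,-0.5)--node[below]{$C$}(1.3,-0.5);
\end{tikzpicture}
\caption{The proof of Lemma~\ref{lem:convex}. In the profile $b$ every agent is in $C\cup\{p\}$, but the facility is not. It may happen that $q=z$, $y=x$ or $f(b)=y$.}
\label{fig:convex}
\end{figure}

\subsection{The Characterization}\label{sec:char}
Fix a move, with $a,i,u,u',x,x'$ as in Section~\ref{sec:basic}, and let $z$ be the median of $u,x,x'$. Let $r$ and $r'$ be the vertices of $[u,u']$ nearest to $x$ and $x'$, respectively, and put
\[
s=d(u,r),\qquad h=d(r,x),\qquad s'=d(u,r'),\qquad h'=d(r',x').
\]
Then $d(u,x)=s+h$ and $d(u',x)=d(u,u')-s+h$, and likewise for $x'$.

If $s=s'$, then $tree(u\to u',x)=tree(u\to u',x')$, and $[x,x']$ meets $[u,u']$ in at most one vertex. If $s\neq s'$, the two trees differ, and the path $[x,x']$ goes from $x$ to $r$, along $[u,u']$ to $r'$, and on to $x'$. Its middle part runs in the direction from $u$ to $u'$ exactly when $s<s'$. So, for this move, the three properties read as follows:
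\begin{center}
\begin{tabular}{ll}
TMON: & $s\le s'$;\\
1-TSI: & if $s\ne s'$, then $h\le1$;\\
ADR: & if $s=s'$ and $x\ne x'$, then $d(z,x)=d(z,x')=1$.
\end{tabular}
\end{center}

\begin{lemma}\label{lem:nec}
If $f$ is onto and SP, then it is TMON, 1-TSI and ADR.
\end{lemma}

\begin{proof}
SP at $u$ says that $s+h\le s'+h'$, and SP at $u'$ says that $h'-s'\le h-s$. Together,
\begin{equation}\label{eq:db}
|h-h'|\le s'-s.
\end{equation}
In particular $s\le s'$, which is TMON.

By Lemma~\ref{lem:convex}, some $y\in O_i(a)$ has $d(z,y)\le1$. SP at $u$ gives
$d(u,z)+d(z,x)=d(u,x)\le d(u,y)\le d(u,z)+1$, and so
\begin{equation}\label{eq:one}
d(z,x)\le1.
\end{equation}

If $s<s'$, then $r$ lies on each of $[u,x]$, $[u,x']$ and $[x,x']$. Hence $z=r$, and~\eqref{eq:one} says that $h\le1$. This is 1-TSI.

If $s=s'$, then $h=h'$ by~\eqref{eq:db}, so $d(u,x)=d(u,x')$. Subtracting $d(u,z)$ gives $d(z,x)=d(z,x')$. When $x\ne x'$ this common value is not $0$, so by~\eqref{eq:one} it is $1$. This is ADR.
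\end{proof}

\begin{lemma}\label{lem:suf}
If $f$ is TMON, 1-TSI and ADR, then it is SP.
\end{lemma}

\begin{proof}
We must show that $d(u,x)\le d(u,x')$ for every move. By TMON, $s\le s'$. If $s<s'$, then 1-TSI gives $d(u,x)=s+h\le s+1\le s'\le d(u,x')$. If $s=s'$, then $d(z,x)=d(z,x')$, either because $x=x'$ or by ADR. Adding $d(u,z)$ gives $d(u,x)=d(u,x')$.
\end{proof}

Lemmas~\ref{lem:nec} and~\ref{lem:suf} together prove Theorem~\ref{thm:main}.

\section{Conclusion and Open Questions}
On an unweighted tree, the two halves of almost trajectory containment have a common cause: the option set of each agent under an onto SP mechanism is almost convex. The proof of Lemma~\ref{lem:convex} also shows where the slack of one step comes from. The argument needs a vertex $p$ strictly between $z$ and the first option $y$ of the coalition, so that all the remaining agents lie in a single branch at $p$.

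Filimonov and Meir ask for a characterization on weighted graphs, which we do not address. Lemma~\ref{lem:gather} and its proof remain valid on trees with arbitrary positive edge lengths, whereas the later lemmas use unit lengths. It would be interesting to determine which sets can be option sets of onto SP mechanisms on a weighted tree.

\end{document}
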